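# The Complexity of Approximately Counting Completions of Codd Tables with Bounded Load

Claude

*Autonomous unpublished manuscript*

**Abstract.** A completion of a Codd table is a set of tuples obtained by replacing each null with a value from its finite domain. Arenas, Barceló and Monet showed that counting completions has no fully polynomial-time randomized approximation scheme (FPRAS) unless NP = RP. We determine, up to a constant factor, how much overlap between rows is needed for this hardness. The relevant parameter is the *load*, which is at most the largest expected number of rows that a random valuation sends to one tuple. For every fixed union of Boolean conjunctive queries, we give an FPRAS and an almost uniform sampler for the satisfying completions of Codd tables of load at most $1/40$, with otherwise arbitrary domains. Unless NP = RP, there is no FPRAS at load $7$, even when all domains have the same, arbitrarily large, fixed size. The algorithm rests on a spectral gap bound for independent sets of a matroid under overlapping covering constraints. It yields an FPRAS whenever all nulls share one domain, whereas we show that two domains, assigned attribute by attribute, give hardness at some fixed arity. Finally, under bag semantics we obtain an FPRAS for all Codd tables.

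## 1 Introduction

**Context.** A query over an incomplete database is often true in some completions and false in others. Arenas, Barceló and Monet [3] proposed to measure its support by counting either the valuations of the nulls that satisfy it or the distinct completions that do. For unions of conjunctive queries, valuations can always be counted approximately. For completions their results were negative. Unless NP = RP, no self-join-free conjunctive query has an FPRAS, even over *Codd tables*, where each null occurs only once. They suggested that heuristics without guarantees might be the only way forward.

Their reduction uses domains of two elements. This leaves open whether hardness comes from small domains, from overlap between domains, or from the mere fact that different valuations can give the same database.

**Problems studied.** We consider the problem $\#\mathsf{Comp}(q)$ of counting the completions of a Codd table that satisfy a fixed union $q$ of Boolean conjunctive queries. Each row has a *range*, the set of tuples it can become. Without the query, the task is elementary to state: given sets $A_1,\dots,A_m$, count the distinct sets $\{a_1,\dots,a_m\}$ with $a_i\in A_i$.

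The *load* of a table is the maximum, over tuples $e$, of $\sum_{A\ni e}1/|A|$. The sum runs over the distinct, inclusion-minimal ranges that contain no certain tuple. Thus the load is never larger than the greatest expected number of rows sent to one tuple by a uniformly random valuation.

| Codd tables | FPRAS | No FPRAS unless NP = RP |
|---|---|---|
| Arbitrary domains | load $\le 1/40$ | load $\le 7$ |
| Unary, domains of size $k\ge3$ | each value in $\le k/40$ domains | each value in $\le 7k$ domains |
| Attribute $i$ has a domain of size $d_i$ | $\sum_i 1/d_i\le 1/41$, or a single domain | two domains, for some fixed arity |
| Bag semantics | always | |

*Table 1. Our results, in data complexity.*

**Our results.** Table 1 supports three conclusions.

*The transition occurs at constant load.* Small load suffices for an FPRAS, however the domains intersect and however much their sizes differ (Theorem 3.3). Large domains alone do not suffice (Theorem 3.1). For domains of size $k$, the permissible overlap is therefore $\Theta(k)$. We do not determine the best constant.

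*One domain is tractable, but two are not.* The uniform case, left undecided in [3], is a corollary of the load bound. Its tractability does not extend to tables in which some attributes are Boolean and the others share a large domain (Theorem 5.3).

*Duplicate elimination causes the hardness.* If completions keep multiplicities, there is an FPRAS at every load (Theorem 6.1).

**Techniques.** Completions are the independent sets of a matroid that meet every range. This family is closed neither under subsets nor under supersets. Even at small load it can be an exponentially small fraction of the independent sets, so rejection sampling fails.

We run a Markov chain directly on completions and analyze it by the Bochner method [4, 9, 12]. The usual term-by-term positivity fails where ranges intersect. However, at each such place some row is unused, so many tuples can be added. Averaging over these additions bounds the negative terms by positive terms at neighboring states.

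**Organization of the article.** Section 2 fixes terminology. Section 3 gives the two results on load, using a matroid theorem proved in Section 4. Sections 5 and 6 treat attribute domains and bags. Section 7 discusses related work, and Section 8 concludes.

## 2 Preliminaries

**Codd tables and queries.** We fix a schema whose relations have positive arity. A *Codd table* $D$ is a finite set of facts over constants and nulls, in which each null occurs once. Each null has a finite nonempty domain, listed in the input. A *tuple* is a fact without nulls. The *range* of a fact is the set of tuples obtained by replacing its nulls with values from their domains. Ranges can be listed in polynomial time. A valuation picks one tuple from the range of each fact, and its *completion* is the set of picked tuples.

A *query* is a fixed nonempty union of Boolean conjunctive queries. Its *witnesses* in $D$ are the sets of at most $|q|$ tuples, taken from the ranges, that satisfy $q$. There are polynomially many, and a completion satisfies $q$ exactly when it contains one.

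**Approximation.** An FPRAS returns, with probability at least $3/4$, an estimate of relative error at most $\varepsilon$. An *almost uniform sampler* has output distribution within total variation distance $\varepsilon$ of uniform, or reports that the set is empty. Both run in time polynomial in the input size and $1/\varepsilon$. We use the standard estimator for unions.

**Lemma 2.1** (Karp, Luby and Madras [11]). *Suppose that each of polynomially many sets has a polynomial-time membership test, an FPRAS for its size and an almost uniform sampler. Then their union has an FPRAS and an almost uniform sampler.*

**Matroids with covering constraints.** Let $M$ be a matroid on a set $E$. We write $S+i$ and $S-i$ for adding and removing an element. For independent $S$, the elements $j\notin S$ with $S+j$ independent are partitioned into the *classes of $S$*. Two distinct such elements $j,j'$ share a class exactly when $S+j+j'$ is dependent. These are the parallel classes of the contraction $M/S$.

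Let $\mathcal H$ be a set of nonempty subsets of $E$. We say that $S$ *misses* the members of
$$U(S)=\{A\in\mathcal H: A\cap S=\emptyset\}.$$
Let $\Omega(M,\mathcal H)$ be the family of independent sets that miss no member.

**Definition 2.2.** The pair $(M,\mathcal H)$ is *admissible* if the following holds.

> $(\star)$ If $S$ is independent, $A_1,\dots,A_t\in U(S)$ are distinct, and $e_s\in A_s$ for each $s$, then $S\cup\{e_1,\dots,e_t\}$ is independent.

Its *load* is $\max_{e\in E}\sum_{A\in\mathcal H:\,e\in A}1/|A|$, taken to be $0$ if $E$ is empty.

Given a Codd table $D$, let $D_0$ be the union of its one-element ranges, which we call the *certain tuples*. Let $E$ consist of all other tuples in ranges. Call $I\subseteq E$ independent if its tuples can be matched to distinct facts whose ranges contain them. This defines a transversal matroid $M_D$, with a polynomial-time independence test. Let $\mathcal H_D$ consist of the inclusion-minimal sets among the ranges disjoint from $D_0$. The *load of $D$* is the load of $(M_D,\mathcal H_D)$.

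The first assertion below restates the matching criterion of [3, Lemma 6.2].

**Lemma 2.3.** *The completions of $D$ are the sets $D_0\cup I$ with $I\in\Omega(M_D,\mathcal H_D)$. The pair $(M_D,\mathcal H_D)$ is admissible.*

*Proof.* A completion contains $D_0$ and meets every range, and its distinct tuples come from distinct facts. Conversely, take $I\in\Omega(M_D,\mathcal H_D)$ and a matching of $I$. Send each matched fact to its partner. The range of any other fact meets $D_0$ or contains a member of $\mathcal H_D$, so that fact can be sent into $D_0\cup I$. The resulting completion is $D_0\cup I$.

For $(\star)$, the sets $A_s$ are the ranges of distinct facts. No matching of $S$ uses these facts, so they are available for the elements $e_s$. ∎

**Example 2.4.** Let $D=\{R(\bot_1),R(\bot_2)\}$, with domains $\{a,b,c\}$ and $\{b,c,d\}$. There are nine valuations and eight completions, and the load is $2/3$. The set $\{R(a)\}$ is independent but misses a range. The set $\{R(a),R(b),R(c)\}$ meets both ranges but is dependent.

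## 3 Approximating the number of completions in the non-uniform case

We first prove the lower bound, and then derive the algorithm from a theorem on admissible pairs.

### 3.1 Hardness at constant load

We use a theorem of Sly and Sun [18, Theorem 2 and Section 2.2]. Fix $\Delta\ge3$ and a two-spin system with positive symmetric edge weights $\psi$ satisfying $\psi_{00}\psi_{11}<\psi_{01}^2$. If the system has more than one Gibbs measure on the infinite $\Delta$-regular tree, then its partition function on $\Delta$-regular graphs has no FPRAS unless NP = RP. Non-uniqueness holds when the tree recursion has derivative less than $-1$ at its fixed point, since its second iterate then has further fixed points.

**Theorem 3.1.** *Fix a query $q$ and an integer $k\ge3$. Unless NP = RP, $\#\mathsf{Comp}(q)$ has no FPRAS on Codd tables of load at most $7$. This holds even if each fact has at most one null, every domain has size $k$, and every constant lies in at most $7k$ domains.*

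*Proof.* We soften the vertex cover construction of [3, Proposition 4.2]. Let $(V,F)$ be a $\Delta$-regular graph with $\Delta=7k-6$. Build a table over a unary relation $R$ as follows.

- For each edge $e=\{u,v\}$, add $R(\bot_e)$. The domain of $\bot_e$ consists of $u$, $v$ and $k-2$ fresh constants.
- For each vertex $v$, add $R(\bot_v)$. The domain of $\bot_v$ consists of $v$ and $k-1$ fresh constants. Add the tuple $R(c)$ for each of these $k-1$ constants $c$.

The load is $\Delta/k<7$, and each constant lies in at most $\Delta+1$ domains.

A completion is specified by the set $J\subseteq V$ of vertices it contains, together with at most one fresh constant for each edge. An edge can contribute no fresh constant only if it meets $J$. All such choices are realizable, so the number of completions is
$$\sum_{J\subseteq V}\ \prod_{e\in F}\bigl(k-2+\mathbf 1[e\cap J\ne\emptyset]\bigr).$$
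This is a two-spin partition function with $\psi_{00}=k-2$ and $\psi_{01}=\psi_{11}=k-1$.

Put $s=1/(k-1)$, so that $\Delta-1=7/s$. The tree recursion for the probability that a vertex lies outside $J$ is the decreasing function
$$\Phi(p)=\frac{(1-sp)^{7/s}}{1+(1-sp)^{7/s}}.$$
Its fixed point $p_*$ is at most $1/2$. Bernoulli's inequality gives $(1-0.18s)^{7/s}\ge0.82^7>0.24$. Hence $\Phi(0.18)>0.18$, and so $p_*>0.18$. Therefore
$$-\Phi'(p_*)=\frac{7p_*(1-p_*)}{1-sp_*}>7\cdot0.18\cdot0.82>1,$$
and the theorem of Sly and Sun applies.

To handle $q$, take $R$ to be any relation of the schema and fill its other positions with a fixed constant. Then add a fixed database that satisfies $q$, choosing the constants of the construction outside it. Every completion now satisfies $q$, and neither the count nor the load has changed. ∎

### 3.2 An FPRAS at small load

The following theorem is proved in Section 4.

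**Theorem 3.2.** *For admissible pairs $(M,\mathcal H)$ of load at most $1/40$, where $M$ is given by an independence oracle and $\mathcal H$ by a list, $\Omega(M,\mathcal H)$ has an FPRAS and an almost uniform sampler.*

**Theorem 3.3.** *For every query $q$, the problem $\#\mathsf{Comp}(q)$ has an FPRAS on Codd tables of load at most $1/40$. On these tables the satisfying completions also have an almost uniform sampler.*

*Proof.* By Lemma 2.1 it suffices to count and sample the completions that contain a given witness. Membership can be tested by Lemma 2.3. Let $W$ be the part of the witness outside $D_0$. If $W$ is dependent, there are no such completions. Otherwise they are the sets $D_0\cup W\cup I$ with
$$I\in\Omega\bigl(M_D/W,\;U(W)\bigr).$$
This pair is admissible, by $(\star)$ applied to $S\cup W$, and its load is at most that of $D$. Theorem 3.2 applies. ∎

## 4 Sampling independent sets under covering constraints

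Fix an admissible pair of load $\rho\le1/40$, and put $n=|E|\ge1$ and $\Omega=\Omega(M,\mathcal H)$. Every member of $\mathcal H$ has at least $40$ elements. By $(\star)$, every basis of $M$ belongs to $\Omega$.

### 4.1 The Markov chain

From a state $I\in\Omega$, the chain stays put with probability $1/2$. Otherwise it picks $e\in E$ uniformly and acts as follows.

- If $e\notin I$ and $I+e$ is independent, it moves to $I+e$.
- If $e\in I$ and $U(I-e)=\emptyset$, it moves to $I-e$.
- If $e\in I$ and $U(I-e)=\{A\}$, it moves to $I-e+e'$, with $e'$ uniform in $A$.
- In all other cases it stays put.

Let $P$ be the transition matrix.

**Lemma 4.1.** *The matrix $P$ is symmetric and irreducible.*

*Proof.* An addition and its reverse both have probability $1/(2n)$. An exchange within $A$ and its reverse both have probability $1/(2n|A|)$.

Every state reaches a basis by additions, and any two bases are connected by single exchanges. So consider bases $T+i$ and $T+i'$. If $T$ missed two members, we could choose distinct elements from them, and $(\star)$ would give an independent set larger than a basis. If $T$ misses none, the chain can pass through $T$. If $U(T)=\{A\}$, then $i'\in A$ and the chain can make the exchange directly. ∎

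**Proposition 4.2.** *The spectral gap of $P$ is at least $1/(12n)$.*

Let $L=2n(\mathrm{Id}-P)$, with the standard inner product on $\mathbb R^\Omega$. We will show that every $f:\Omega\to\mathbb R$ satisfies
$$\|Lf\|^2\ge\tfrac16\langle f,Lf\rangle.\tag{1}$$
Since $L$ is positive semidefinite, (1) implies that its nonzero eigenvalues are at least $1/6$. With Lemma 4.1, this gives the proposition.

### 4.2 Expanding the square

Let $\Omega^+$ be the family of independent sets that miss at most one member. For $T\in\Omega^+$, put
$$N(T)=\{i\notin T:T+i\in\Omega\}.$$
If $U(T)=\{A\}$, then $N(T)=A$ by $(\star)$. We extend $f$ to such $T$ by
$$f(T)=\frac1{|A|}\sum_{i\in A}f(T+i).$$
For $T\in\Omega^+$, $i\in N(T)$ and $Y\subseteq N(T)$, define
$$\theta(T,i)=f(T+i)-f(T),\qquad \theta(T,Y)=\sum_{i\in Y}\theta(T,i),\qquad u(T)=\theta(T,N(T)).$$
The extension ensures that
$$u(T)=0\quad\text{for all }T\in\Omega^+\setminus\Omega.\tag{2}$$
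From the definition of the chain,
$$(Lf)(I)=\sum_{i\in I:\ I-i\in\Omega^+}\theta(I-i,i)\;-\;u(I).\tag{3}$$
Multiplying by $f(I)$, summing over $I\in\Omega$ and using (2), we get
$$\langle f,Lf\rangle=\mathcal E,\qquad\text{where}\quad \mathcal E=\sum_{T\in\Omega^+}\sum_{i\in N(T)}\theta(T,i)^2 .$$

For independent $S$, let $\Gamma_S$ be the set of ordered pairs $(i,j)$ of distinct elements outside $S$ such that
$$S+i\in\Omega^+,\qquad S+j\in\Omega^+,\qquad S+i+j\in\Omega.$$
This relation is symmetric. We view it as a graph and write $\Gamma_S(i)$ for the neighborhood of $i$. Squaring (3) and summing gives
$$\|Lf\|^2=\mathcal E+\sum_{S\text{ independent}}Q_S,\tag{4}$$
where
$$Q_S=\sum_{(i,j)\in\Gamma_S}\theta(S+j,i)\,\theta(S+i,j)\;+\;\Bigl[u(S)^2-2\sum_{i\in N(S)}\theta(S,i)\,u(S+i)\Bigr]$$
and the bracket is present only when $S\in\Omega^+$.

For any real $c$, put
$$v_i=f(S+i)-c,\qquad X_{ij}=f(S+i+j)-f(S+i)-f(S+j)+c,$$
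and write $v(Y)=\sum_{i\in Y}v_i$. Then $\theta(S+j,i)=X_{ij}+v_i$ and $\theta(S+i,j)=X_{ij}+v_j$, so
$$\theta(S+j,i)\,\theta(S+i,j)=X_{ij}^2-v_iv_j+v_i\,\theta(S+i,j)+v_j\,\theta(S+j,i).$$
Suppose that $\Gamma_S$ is complete multipartite on a vertex set $V$. Summing over its ordered pairs, we obtain
$$\sum_{\Gamma_S}\theta(S+j,i)\,\theta(S+i,j)=\sum_{\Gamma_S}X_{ij}^2+\sum_{\text{parts }K}v(K)^2-v(V)^2+2\sum_{i\in V}v_i\,\theta\bigl(S+i,\Gamma_S(i)\bigr).\tag{5}$$

We now collect two nonnegative quantities that will pay for all negative terms:
$$\mathcal X=\sum_{T\in\Omega^+}\sum_{(j,e)\in\Gamma_T}\bigl(\theta(T+e,j)-\theta(T,j)\bigr)^2,\qquad \Lambda=\sum_{I\in\Omega}\ \sum_{K\text{ class of }I}\theta(I,K)^2 .$$

**Lemma 4.3.** $\sum_{S\in\Omega^+}Q_S\ge\mathcal X+\Lambda$.

*Proof.* Take $c=f(S)$, so that $v_i=\theta(S,i)$ for $i\in N(S)$. In the definition of $\mathcal X$, and only there, we read $\theta(T,j)$ as $f(T+j)-f(T)$ also when $T+j\in\Omega^+\setminus\Omega$. Thus the terms $X_{ij}^2$, summed over $S\in\Omega^+$, give exactly $\mathcal X$.

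If $S\in\Omega$, then $\Gamma_S$ is complete multipartite on $N(S)$, and its parts are the classes of $S$. Also $\Gamma_S(i)=N(S+i)$. The bracket in $Q_S$ cancels the last two terms of (5), leaving
$$Q_S=\sum_{\Gamma_S}X_{ij}^2+\sum_{K\text{ class of }S}\theta(S,K)^2.$$

If $U(S)=\{A\}$, let $Z$ be the set of $j\notin S\cup A$ with $S+j$ independent. For $j\in Z$, the set $S+j$ still misses $A$, so by $(\star)$ the neighborhood of $j$ is exactly $A$. Hence $\Gamma_S$ is complete multipartite on $V=A\cup Z$, and its parts are $Z$ and the classes of $S$ inside $A$. Again $\Gamma_S(i)=N(S+i)$.

By (2), we have $v(A)=u(S)=0$, so $v(V)=v(Z)$. We also have $u(S+j)=0$ for $j\in Z$. The bracket therefore cancels the last term of (5), and $Q_S\ge\sum_{\Gamma_S}X_{ij}^2$. ∎

### 4.3 Sets that miss several members

For $I\in\Omega$ and $A\in\mathcal H$, let $n_A(I)=|A\cap N(I)|$ be the number of elements of $A$ that can be added to $I$. For independent $S$ with $|U(S)|\ge2$ and for $A\in U(S)$, define
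$$a(S,A)=\frac1{|A|}\sum_{(i,j)\in\Gamma_S\cap A^2}\theta(S+i,j)^2,$$
$$b(S,A)=\frac1{|A|}\sum_{(i,j)\in\Gamma_S\cap A^2}n_A(S+i+j)\,\theta(S+i,j)^2 .$$

**Lemma 4.4.** *If $|U(S)|\ge3$, then $Q_S\ge-2\sum_{A\in U(S)}b(S,A)$.*

*Proof.* Let $(i,j)\in\Gamma_S$. Each of $i,j$ lies in all but at most one member of $U(S)$, so some $A\in U(S)$ contains both. Take two other members $B,C\in U(S)$. Each of $i,j$ lies in $B$ or $C$, and each of $B,C$ contains $i$ or $j$. Hence $i$ and $j$ can be assigned bijectively to $B$ and $C$.

By $(\star)$, any further element of $A$ can then be added to $S+i+j$. Thus $n_A(S+i+j)=|A|-2\ge|A|/2$. Since $\Gamma_S$ is symmetric, the inequality $2xy\ge-x^2-y^2$ gives
$$Q_S\ge-\sum_{(i,j)\in\Gamma_S}\theta(S+i,j)^2\ge-2\sum_{A\in U(S)}b(S,A).\qquad∎$$

If $U(S)=\{A,B\}$, put
$$\Lambda_S=\sum_{i\in A\cap B}\ \sum_K\theta(S+i,K)^2,$$
where $K$ runs over the classes of $S+i$ with $K\subseteq A\cup B$ and $|K|\ge2$.

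**Lemma 4.5.** *If $U(S)=\{A,B\}$ with $A\neq B$, then*
$$Q_S\ge-\Lambda_S-\sum_{C\in\{A,B\}}\bigl(4\,a(S,C)+11\,b(S,C)\bigr).$$

*Proof.* Put $V=A\cup B$ and $W=A\cap B$. By $(\star)$, the graph $\Gamma_S$ is complete multipartite on $V$. Its parts are $A\setminus B$, $B\setminus A$ and the singletons of $W$.

Let $c$ be the mean of $f(S+i)$ over $i\in V$, so that $v(V)=0$. For $i\in V\setminus W$ we have $S+i\in\Omega^+\setminus\Omega$ and $\Gamma_S(i)=N(S+i)$. Equations (2) and (5) thus give
$$Q_S\ge v(A\setminus B)^2+v(B\setminus A)^2+\sum_{i\in W}\Bigl(v_i^2+2v_i\,\theta(S+i,V-i)\Bigr).\tag{6}$$

*Splitting the last term.* Fix $i\in W$. The set $V-i$ is a union of classes of $S+i$. Indeed, suppose that $j\in V-i$ and $j'\in N(S+i)\setminus V$. Then $S+j'$ misses $A$ and $B$, so $S+j'+i+j$ is independent by $(\star)$.

For $C\in\{A,B\}$, call a class $K$ of $S+i$ *dominant for $C$* if $|K\cap C|\ge|C|/2$. There is at most one, because the classes cover only $|C|-1$ elements of $C$. Let $\mathcal K_i$ be the set of classes dominant for $A$ or for $B$. Partition the remaining elements of $V-i$ into sets $R_i^A\subseteq A$ and $R_i^B\subseteq B$. Then
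$$\theta(S+i,V-i)=\sum_{K\in\mathcal K_i}\theta(S+i,K)+\theta(S+i,R_i^A)+\theta(S+i,R_i^B).$$

For $(i,j)\in\Gamma_S$, put
$$d_{ij}=f(S+i)-f(S+j)=\theta(S+j,i)-\theta(S+i,j).$$
Since $d_{ij}^2\le2\theta(S+j,i)^2+2\theta(S+i,j)^2$, for $C\in\{A,B\}$ we have
$$\frac1{|C|}\sum_{i\in W}\sum_{j\in C-i}d_{ij}^2\le4a(S,C),\qquad \frac1{|C|}\sum_{i\in W}\sum_{j\in C-i}n_C(S+i+j)\,d_{ij}^2\le4b(S,C).\tag{7}$$

*The dominant classes.* As $|\mathcal K_i|\le2$,
$$v_i^2+2v_i\sum_{K\in\mathcal K_i}\theta(S+i,K)\ge-v_i^2-\sum_{K\in\mathcal K_i}\theta(S+i,K)^2 .$$
By convexity, $v_i^2\le|V|^{-1}\sum_{j\in V-i}d_{ij}^2$. Dominant classes lie in $V$ and have at least two elements. Summing over $i\in W$ and using (7), these terms contribute at least
$$-\Lambda_S-4a(S,A)-4a(S,B).$$

*The remaining elements.* Write $R_i=R_i^A$ and $z=v(B\setminus A)$. By symmetry between $A$ and $B$, it remains to prove
$$z^2+2\sum_{i\in W}v_i\,\theta(S+i,R_i)\ge-11\,b(S,A).\tag{8}$$

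For $i\in W$ and $j\in A-i$, let $K$ be the class of $S+i$ that contains $j$. Then $n_A(S+i+j)=|A|-1-|K\cap A|$. If $K$ is not dominant for $A$, this is at least $(|A|-1)/2$. If $K$ is dominant for $A$, it is at least $|R_i|$, because $R_i$ avoids $K$. Consequently
$$n_A(S+i+j)\ge\frac{|A|-1}2\ \text{ for }j\in R_i,\qquad n_A(S+i+j)\ge\frac{|R_i|}2\ \text{ for }j\in A-i.\tag{9}$$
Put $Y=\sum_{i\in W}\sum_{j\in R_i}\theta(S+i,j)^2$. The first bound in (9) gives
$$Y\le\frac{2|A|}{|A|-1}\,b(S,A)\le\frac73\,b(S,A).$$

Let $w_i=|A|^{-1}\sum_{j\in A-i}d_{ij}$. Since $v(A)=-z$, we have $v_i=w_i-z/|A|$. The part of the left side of (8) that involves $z$ is
$$z^2-\frac{2z}{|A|}\sum_{i\in W}\theta(S+i,R_i)\ \ge\ -\frac1{|A|^2}\Bigl(\sum_{i\in W}\sum_{j\in R_i}\theta(S+i,j)\Bigr)^2\ \ge\ -Y.$$
The last step is Cauchy–Schwarz on at most $|A|^2$ terms. The other part is
$$2\sum_{i\in W}\sum_{j\in R_i}w_i\,\theta(S+i,j)\ \ge\ -\frac12\sum_{i\in W}|R_i|\,w_i^2-2Y .$$
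Convexity, the second bound in (9), and (7) give
$$\frac12\sum_{i\in W}|R_i|\,w_i^2\le\frac1{|A|}\sum_{i\in W}\sum_{j\in A-i}\frac{|R_i|}2\,d_{ij}^2\le4b(S,A).$$
So the left side of (8) is at least $-4b(S,A)-3Y\ge-11b(S,A)$. ∎

### 4.4 Summing the errors

**Lemma 4.6.** $\sum_{S:\,|U(S)|=2}\Lambda_S\le\Lambda$.

*Proof.* Let $K$ be a class of $I\in\Omega$ that contains distinct elements $j,j'$. The term $\theta(I,K)^2$ occurs on the left once for each $i\in I$ such that $U(I-i)$ has two members whose union contains $K$.

Suppose there are two such elements $i,i'$. Each member of $U(I-i)$ meets $I$ exactly in $i$, and similarly for $i'$. So these four sets are distinct, and $I-i-i'$ misses all of them. Assign $j$ to a member of $U(I-i)$ that contains it, and $i$ to the other. Do the same with $j'$ and $i'$. By $(\star)$, the set $I+j+j'$ is independent, which contradicts $j,j'\in K$. ∎

**Lemma 4.7.** *Summing over all independent $S$ with $|U(S)|\ge2$ and all $A\in U(S)$,*
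$$\sum_{S,A}\bigl(4\,a(S,A)+11\,b(S,A)\bigr)\le33\rho\,(\mathcal E+\mathcal X).$$

*Proof.* For $t\in\{1,2\}$, let $\mathcal T_t$ be the set of triples $(T,j,A)$ with $T\in\Omega^+$, $A\in\mathcal H$, $j\in A\cap N(T)$ and $|T\cap A|=t$. Put
$$\mathcal E_t=\sum_{(T,j,A)\in\mathcal T_t}\frac{\theta(T,j)^2}{|A|}.$$
The definition of load gives $\mathcal E_1+\mathcal E_2\le\rho\,\mathcal E$.

A term $(S,A,i,j)$ in the definitions of $a$ and $b$ gives the triple $(S+i,j,A)\in\mathcal T_1$. This map is injective, since $i$ is the only element of $(S+i)\cap A$. Hence $\sum a(S,A)\le\mathcal E_1$, and
$$\sum_{S,A}b(S,A)\le\sum_{(T,j,A)\in\mathcal T_1}\frac1{|A|}\sum_{e\in A\cap N(T+j)}\theta(T,j)^2 .$$
In each term, $T+e$ is independent and $U(T+e)\subseteq U(T)$, so $(j,e)\in\Gamma_T$. We use
$$\theta(T,j)^2\le\tfrac32\,\theta(T+e,j)^2+3\bigl(\theta(T+e,j)-\theta(T,j)\bigr)^2 .$$
The triple $(T+e,j,A)$ lies in $\mathcal T_2$. It arises from at most two choices of $(T,e)$, because $e$ is one of the two elements of $(T+e)\cap A$. So the first summands total at most $3\mathcal E_2$. For fixed $(T,j,e)$, the weights $1/|A|$ sum to at most $\rho$, so the second summands total at most $3\rho\mathcal X$.

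The sum in the statement is therefore at most $4\mathcal E_1+33\mathcal E_2+33\rho\mathcal X\le 33\rho(\mathcal E+\mathcal X)$. ∎

*Proof of Proposition 4.2.* Equation (4) and Lemmas 4.3–4.7 give
$$\|Lf\|^2\ge\mathcal E+\mathcal X+\Lambda-\Lambda-33\rho(\mathcal E+\mathcal X)\ge\tfrac7{40}\,\mathcal E .$$
This implies (1). ∎

*Proof of Theorem 3.2.* Start the chain at a basis. It is lazy and symmetric, and $|\Omega|\le2^n$. After $t$ steps its distance from uniform is thus at most $2^{n/2}e^{-t/(12n)}$. Hence $O(n^2+n\log(1/\varepsilon))$ steps suffice for sampling.

For counting, write $\mathcal H=\{A_1,\dots,A_m\}$ and $\Omega_j=\Omega(M,\{A_1,\dots,A_j\})$. Each of these pairs is admissible with load at most $\rho$, so each $\Omega_j$ can be sampled. For a fixed $e\in A_j$, the map $S\mapsto S+e$ injects $\Omega_{j-1}\setminus\Omega_j$ into $\Omega_j$. Thus $|\Omega_j|/|\Omega_{j-1}|\ge1/2$.

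The family $\Omega_0$ consists of all independent sets. Deleting one element of $E$ retains at least half of them, and every resulting matroid can be sampled by taking $\mathcal H=\emptyset$. So $|\Omega|$ is a product of $m+n$ factors. Each factor, or its inverse, is a probability of at least $1/2$ under a distribution that we can sample. Estimating each to relative error $O(\varepsilon/(m+n))$ gives an FPRAS, as in [10]. ∎

## 5 Tables with one domain per attribute

A Codd table has *attribute domains* if all nulls in the same position of the same relation have the same domain. It is *uniform* if all its nulls have the same domain. In both cases the constants in the table are unrestricted.

### 5.1 Tractable cases

**Corollary 5.1.** *For every query $q$, the problem $\#\mathsf{Comp}(q)$ has an FPRAS on Codd tables with attribute domains in which each relation satisfies $\sum_i1/d_i\le1/41$. Here $i$ runs over the attributes that contain nulls, and $d_i$ is the size of the domain of attribute $i$.*

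*Proof.* A member of $\mathcal H_D$ that contains a given tuple is determined by its nonempty set $Z$ of null positions, and it has size $\prod_{i\in Z}d_i$. The load is therefore at most
$$\prod_i(1+1/d_i)-1\le e^{1/41}-1\le1/40 .$$
Apply Theorem 3.3. ∎

**Corollary 5.2.** *For every query $q$, the problem $\#\mathsf{Comp}(q)$ has an FPRAS on uniform Codd tables.*

*Proof.* Let $d$ be the domain size and $r$ the maximum arity. If $d\ge41r$, use Corollary 5.1.

Otherwise, define the *shape* of a fact by replacing every null, and every constant of the domain, with a placeholder. A fact has the same shape as the tuples in its range, so completions are chosen independently for each shape. A shape has at most $d^r\le(41r)^r$ tuples, so its completions can be listed using Lemma 2.3. We can thus count exactly, and sample, the completions that contain a given witness. Lemma 2.1 finishes the proof. ∎

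### 5.2 Hardness for two domains

The next theorem shows that Corollary 5.2 does not extend to two domains. It also shows that $1/41$ in Corollary 5.1 cannot be replaced by an arbitrary constant.

**Theorem 5.3.** *There is a fixed arity $r$ with the following property. Unless NP = RP, there is no FPRAS for the number of completions of a Codd table with attribute domains over one $r$-ary relation, even if only two distinct domains are used.*

We follow the gadget scheme of Sly [17], using hypercubes as gadgets. In this subsection, a *stable set* is a set of pairwise nonadjacent points of the hypercube $\{0,1\}^s$. Put $h=2^{s-1}$. Korshunov and Sapozhenko [13] proved that the number of stable sets is $i_s=(2\sqrt e+o(1))\,2^h$.

For a set $B$ of points, let $\pi_B$ be the following distribution on subsets of $B$. Choose a parity uniformly, then include each point of $B$ of that parity independently with probability $1/2$.

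**Lemma 5.4.** *Let $J$ be a uniformly random stable set. If $|B|$ stays bounded as $s\to\infty$, the total variation distance between the law of $J\cap B$ and $\pi_B$ tends to $0$.*

*Proof.* For fixed $j$, the number of stable sets with exactly $j$ odd points is at least
$$\binom hj2^{h-sj}=(1+o(1))\frac{2^h}{2^j\,j!}.$$
Since $\sum_j1/(2^jj!)=\sqrt e$, the event that $J$ has at most $s$ odd points has probability at least $1/2-o(1)$. The same holds for even points. At most $(h+1)^{2s}$ sets satisfy both events, so up to probability $o(1)$ they split the space equally.

Condition on the first event. By symmetry, each odd point lies in $J$ with probability at most $s/h$. So with probability $1-o(1)$, no odd point of $J$ belongs to $B$ or is adjacent to a point of $B$. Given any such odd part, the even points of $B$ belong to $J$ independently with probability $1/2$. The second event is symmetric. ∎

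*Proof of Theorem 5.3.* For some $\eta>0$, it is NP-hard to approximate the maximum cut of a cubic graph $(V,F)$ within additive error $\eta|V|$ [1]. Color the edges properly with five colors. Give each vertex $v$ an address $z_v\in(F\cup\{0\})^5$, whose $c$-th entry is the edge of color $c$ at $v$, or $0$ if there is none. The addresses are distinct.

Let $t$ and $s$ be constants, chosen below. Fix disjoint sets $B_1,\dots,B_5\subseteq\{0,1\}^s$, each with $t$ even and $t$ odd points, and let $B$ be their union. The relation $R$ has $s+2$ attributes with domain $\{0,1\}$, followed by five with domain $F\cup\{0\}$. Using fresh nulls throughout, we add the following facts.

1. For each vertex $v$ and each hypercube edge $\{b,b'\}$, add the fact with one null whose range is $\{R(b,0,0,z_v),R(b',0,0,z_v)\}$.
2. For each edge $e=\{v,w\}\in F$ of color $c$ and each $b\in B_c$, add $R(b,\bot,\bot,z_v)$ and $R(b,\bot,\bot,z_w)$.
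3. For the same $e$ and $b$, add a *link* fact $R(b,0,1,\dots)$, with $e$ in the $c$-th address position and nulls in the other four. Also add every tuple in its range except $R(b,0,1,z_v)$ and $R(b,0,1,z_w)$.

Each link range contains a certain tuple. No range from items 1 and 2 does, because only $z_v$ and $z_w$ have $e$ in position $c$.

We count completions using Lemma 2.3. Let $J_v$ be the set of $b$ for which $R(b,0,0,z_v)$ is absent. Item 1 requires exactly that $J_v$ be stable. For $s\ge2$, the points of the hypercube can be matched to distinct incident edges. So the present tuples $R(b,0,0,z_v)$ can always be matched to facts of item 1.

For each pair $(e,b)$ there remain six tuples, three at each endpoint of $e$. They lie only in the ranges of the three facts with nulls created for $(e,b)$. At endpoint $v$ we can take one tuple, in three ways. We can take none if $b\notin J_v$. We can also take two, in two ways, by using the link. Both endpoints cannot use the link. The number of choices is therefore
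$$g_{e,b}=\bigl(6-\mathbf 1[b\in J_v]\bigr)\bigl(6-\mathbf 1[b\in J_w]\bigr)-4 .$$
Thus the number of completions is $Z=i_s^{|V|}\,\mathbb E\prod_{e,b}g_{e,b}$, where the $J_v$ are independent uniform stable sets.

Suppose first that each $J_v\cap B$ has law $\pi_B$, and condition on the parities. The factors $g_{e,b}$ are then independent. An edge whose endpoints have equal parities contributes $\bigl((5.5^2-4)(6^2-4)\bigr)^t=840^t$. Any other edge contributes $(5.5\cdot6-4)^{2t}=841^t$. The expectation is then
$$2^{-|V|}\,840^{t|F|}\sum_{\sigma\in\{0,1\}^V}(841/840)^{t\cdot\mathrm{cut}(\sigma)}.$$

Each $g_{e,b}$ lies in $[21,32]$, and each $J_v$ affects $6t$ factors. By Lemma 5.4 we can choose $s$, depending only on $t$, so that the variation distance is at most $2^{-6t-1}$. Replacing $\pi_B$ by the true law at one vertex then changes the expectation by a factor between $1/2$ and $2$. Doing this at every vertex gives
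$$\Bigl|\log_2\frac{Z}{i_s^{|V|}\,840^{t|F|}}-t\log_2\frac{841}{840}\cdot\mathrm{maxcut}\Bigr|\le2|V|.$$
For a sufficiently large constant $t$, an estimate of $Z$ within a factor of two determines the maximum cut within $\eta|V|$. An FPRAS would thus give NP $\subseteq$ BPP, and hence NP = RP. The arity is the constant $s+7$. ∎

## 6 Extension to bag semantics

Under bag semantics, the completion given by a valuation is the multiset of picked tuples. It satisfies a query if its underlying set does. Different valuations can still give the same completion.

**Theorem 6.1.** *Under bag semantics, for every query $q$, the satisfying completions of arbitrary Codd tables have an FPRAS and an almost uniform sampler.*

The proof applies results of Postnikov [16, Section 12], which we state in the form needed. Let $A_1,\dots,A_m$ be nonempty subsets of an $n$-element set $E$, and put $A_0=E$. Form the bipartite graph that joins each $i\in\{0,\dots,m\}$ to the elements of $A_i$. Its *root polytope* $\mathcal Q$ is the convex hull of the vectors $\mathbf 1_i-\mathbf 1_e$ for $e\in A_i$. Dropping one coordinate on each side makes it full-dimensional, of dimension $p=m+n-1$.

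In any triangulation of $\mathcal Q$ that uses only its vertices, the maximal simplices correspond to spanning trees, and each has volume $1/p!$. The map that sends such a tree to $(\deg(e)-1)_{e\in E}$ is a bijection onto the integer points of
$$\sum_{i=1}^m\mathrm{conv}\{\mathbf 1_e:e\in A_i\}.\tag{10}$$

*Proof of Theorem 6.1.* First ignore the query, and let $A_1,\dots,A_m$ be the ranges of all facts. By integrality of bipartite flows, the integer points of (10) are exactly the multiplicity vectors of completions. Their number is therefore $p!\,\mathrm{vol}(\mathcal Q)$. The algorithm of Dyer, Frieze and Kannan [8] gives an FPRAS for this volume, and samples almost uniform points of $\mathcal Q$.

To sample a completion, give the $j$-th edge of the bipartite graph cost $2^j$. No alternating sum of costs around a cycle vanishes, so these costs induce a regular triangulation of $\mathcal Q$. For a point interior to a maximal simplex, its cheapest representation as a convex combination of vertices is supported on the corresponding tree. We draw a point, find this tree by linear programming, and output $(\deg(e)-1)_{e\in E}$. The simplices have equal volume, so the output is almost uniform.

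Finite precision suffices. In a tree simplex, each barycentric coordinate is a signed sum of the original coordinates. For a uniform point it is below $\tau$ with probability at most $p\tau$. Rounding to polynomially many bits therefore changes the selected simplex with exponentially small probability.

Finally, consider a witness $W$ and an assignment of its tuples to distinct facts whose ranges contain them. Replacing those facts by the assigned tuples gives another instance. The satisfying completions are the union of the completions of these polynomially many instances. Membership is a bipartite matching problem, so Lemma 2.1 applies. ∎

## 7 Related Work

**Counting over incomplete databases.** The problems studied here are due to Arenas, Barceló and Monet [3]. They classified exact counting for self-join-free conjunctive queries and proved inapproximability for non-uniform Codd tables. They left open approximation over uniform Codd tables, and proposed the study of bag semantics. We build on their matching criterion and their vertex cover reduction. Theorem 6.1 is mainly an application of [16] and [8].

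**Counting in matroids.** Anari, Liu, Oveis Gharan and Vinzant [2] gave an FPRAS for the bases and independent sets of any matroid. This is the case $\mathcal H=\emptyset$ of Theorem 3.2. The complete multipartite structure used in Lemma 4.3 is also central to their proof. Common bases of two matroids have recently been shown to admit an FPRAS as well [6, 15]. Those results do not directly apply here, because the sets that meet a family of overlapping ranges need not be the spanning sets of a matroid.

**Bochner methods.** Bounding a spectral gap through an inequality like (1) is a classical idea. It was developed for jump processes by Boudou, Caputo, Dai Pra and Posta [4] and by Kondratiev, Kuna and Ohlerich [12]. Göbel et al. [9] used it to reprove a mixing criterion of Chen et al. [5] for downward-closed families. Chen and Liu applied it to down-up walks [7] and to products of two measures [6].

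Section 4.2 adapts this method. The additional work is in Sections 4.3 and 4.4. Individual terms $Q_S$ can be negative, and we control their sum with the squares $\mathcal X$ and $\Lambda$ collected at other states.

**Counting under the local lemma.** The load condition resembles the hypotheses of counting versions of the Lovász local lemma, such as [14]. Those results condition a product distribution. Here the underlying distribution is uniform on the independent sets of a matroid, so even constraints on disjoint sets of tuples can be correlated.

## 8 Final Remarks

For Codd tables with arbitrary domains, we have located the onset of inapproximability between load $1/40$ and load $7$, assuming NP $\neq$ RP. We have not optimized either constant. The main remaining question is whether the critical load has a limit as the domains grow, and whether that limit is a uniqueness threshold on trees.

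The arity in Theorem 5.3 is a large constant, and the least arity at which attribute domains become hard is left open. Our algorithms also rely on each null occurring once. When nulls are shared between facts, Lemma 2.3 fails, and a different description of completions would be needed.
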